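# A Sharp Logarithmic Sampling–Updating Tradeoff for Sample-Path Age Optimality with a Relay under Hop Outages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study age of information (AoI) when $K$ sensors reach their destinations through one relay, which can sample $S$ sensors and update $U$ destinations per slot. Song, Gündüz and Choi showed that a greedy policy minimizes the sum AoI at every time in the error-free symmetric network with $S=U$. They also stated that it remains optimal under transmission errors. We give a counterexample to that statement, and determine how much extra capacity restores sample-path optimality.

Let each hop be up or down as a whole, in an arbitrary pattern. We require a causal relay to match every clairvoyant relay with $S=U=M<K$, at all times and for all symmetric non-decreasing age penalties. Capacities $(S,U)=(M,2M)$ suffice. If $U=(1+\varepsilon)M$ with $0\le\varepsilon\le1$, the least sufficient $S$ lies between $M(\Lambda-6)$ and $M(\Lambda+2\ln(1+\Lambda)+56)$, where $\Lambda=\ln\min\{K/M,1/\varepsilon\}$. Below the lower bound, every causal policy has an unbounded worst-case ratio of instantaneous sum AoI. For symmetric independent link errors, we give an $(S,2U+S-1)$ policy whose expected sum AoI never exceeds that of any causal $(S,U)$ policy.

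**Index Terms:** Age of information, relay networks, scheduling policy, sample-path optimality, resource augmentation.

## I. Introduction

Monitoring and control applications in the Internet of Things act on the latest measurements they hold. The age of information (AoI) of such a measurement is the time since it was taken [2]. When many sensors share a relay, AoI depends on two decisions: which sensors the relay samples, and which destinations it updates.

Song, Gündüz and Choi [1] analyzed a greedy rule for these decisions. It samples the sensors whose relay copies are oldest, and updates the destinations that lag furthest behind the relay. With equal weights, equal capacities and no errors, it minimizes the sum AoI at every time. Theorem 4 of [1] asserts optimality under errors as well, by comparing policies on a common outage realization. A sample-path guarantee of this kind is valuable because it needs no channel statistics.

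Outages, however, create a conflict. Suppose that the second hop has been down for some time and then opens for $j$ slots. The best outcome gives the $j$ stalest destinations samples from the last $j$ sampling opportunities. The relay does not know $j$ or the opening time. To be ready for every case, it must resample the $j$-th stalest flow once in every $j$ opportunities, and these rates sum to about $\ln K$. Alternatively, it can use two transmissions per slot, one for the stalest destination and one for the freshest sample.

We determine the tradeoff between these two remedies. Our contributions are as follows.

- For every pair of error probabilities in $(0,1)$, the greedy policy is suboptimal in a two-sensor network at a suitable horizon (Proposition 1). Thus [1, Theorem 4] does not hold.
- Under arbitrary outages of whole hops, doubling the updating capacity lets a causal policy dominate every clairvoyant policy. A version in expectation holds for the independent errors of [1] (Theorem 1).
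- If the benchmark has capacities $(M,M)$, $M$ divides $K$, and sampling is not increased, the factor two is necessary (Theorem 2).
- Under hop outages with updating capacity $(1+\varepsilon)M$, $0\le\varepsilon\le 1$, the necessary and sufficient sampling capacity is $(1+o(1))M\Lambda$ as $\Lambda=\ln\min\{K/M,1/\varepsilon\}\to\infty$ (Theorems 3 and 4). This is the main result. Across this threshold, the best worst-case ratio of instantaneous sum AoI falls from infinity to one.

The capacity lower bounds concern worst-case outage paths. We do not claim that logarithmic capacity is needed to minimize expected AoI under independent errors.

### A. Related Work

Sample-path optimality is known for several flows over one hop under symmetry or synchronization assumptions [3], [4]. It is also known for one flow over several hops with exponential service [5]. These works use maximum-age-first and last-generated-first service, and our policies combine the two. The case of several flows over several hops is listed as a future direction in [4]. Later work on that case gives Markov decision formulations and drift-based or heuristic policies [6], [7], and [6] cites the error-prone result of [1] as established. Competitive ratios for one hop with adversarial channels are studied in [8]. We know of no earlier bound on the capacity needed for sample-path age optimality through a relay.

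Comparing a faster online system with a slower offline one is the method of resource augmentation [9]. Theorem 1 is similar in spirit to the emulation of an output-queued switch with speedup two [10]. Harmonic transmission rates are familiar from video broadcasting [11], [12] and windows scheduling [13], where the pages have a fixed order. Here the outages keep changing the order, and spare updates can repair missed samples. The proof of Lemma 3 uses workload counting in the style of fixed-priority real-time scheduling [14].

Section II gives the model and Section III the problem. Section IV contains the analysis, Section V gives numerical examples, and Section VI concludes.

## II. System Model

We use the network of [1] and call each of the $K$ sensor–destination pairs a *flow*. At the start of slot $t\ge1$, let $\eta_k(t)$ and $\zeta_k(t)$ be the generation times of the samples of flow $k$ held by the relay and by the destination. Initially $\eta_k(1)=\zeta_k(1)=0$. The AoI at the destination is $h_k(t)=t-\zeta_k(t)$.

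In each slot, an *$(S,U)$-policy* chooses at most $S$ flows to sample and at most $U$ flows to update. A successful sample sets $\eta_k(t+1)=t$. A successful update sets $\zeta_k(t+1)=\eta_k(t)$. Other timestamps do not change. Thus $\zeta_k\le\eta_k$, and both are non-decreasing.

We view a slot as an update step followed by a sampling step. Both sets are chosen before either outcome is known. We consider two error models.

- **Independent errors.** Each sample fails with probability $p$ and each update with probability $q$, all independently. This is the symmetric model of [1].
- **Hop outages.** A *path* is an arbitrary sequence $(a(t),b(t))\in\{0,1\}^2$. The samples of slot $t$ all succeed if $a(t)=1$ and all fail otherwise. The bit $b(t)$ governs the updates in the same way.

For $S=U=1$, independent errors are the special case of a path with independent Bernoulli entries.

A *causal* policy uses the outcomes of earlier slots and may randomize. A *clairvoyant* policy knows the whole path. Whenever a rule asks for more flows than are available, it takes all of them.

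## III. Problem Formulation

With equal weights, the objective of [1] is
$$V^\pi(T)=\frac1{TK}\sum_{t=1}^T\mathbb E\sum_{k=1}^K h_k^\pi(t).$$
Following [4], we seek a guarantee for all symmetric non-decreasing penalties at once. Fix an integer $1\le M<K$.

**Definition 1.** A causal policy is *$M$-dominant* if, on every path and at every time, its sorted AoI vector is almost surely coordinatewise at most that of every clairvoyant $(M,M)$-policy.

For $M\le U\le2M$, let $S^*$ be the least $S$ for which an $M$-dominant $(S,U)$-policy exists. Put
$$\varepsilon=\frac UM-1,\qquad \Lambda=\ln\min\Big\{\frac KM,\frac1\varepsilon\Big\},\qquad n=\Big\lceil\frac KM\Big\rceil,$$
with $1/0=\infty$. Our problem is to determine $S^*$.

For $1\le\tau\le t$, define
$$R_\tau(t)=|\{k:\eta_k(t)\ge\tau\}|,\qquad D_\tau(t)=|\{k:\zeta_k(t)\ge\tau\}|.$$
One sorted AoI vector is at most another exactly when its count $D_\tau(t)$ is at least as large for every $\tau$. Moreover, for any function $f$,
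$$\sum_k f(h_k(t))=Kf(0)+\sum_{\tau=1}^t\big(f(t-\tau+1)-f(t-\tau)\big)\big(K-D_\tau(t)\big).\tag{1}$$

## IV. Capacity Needed for Sample-Path Optimality

### A. The clairvoyant optimum and the greedy policy

Associate an initially empty stack with each path. In slot $t$, first pop the top entry if $b(t)=1$ and the stack is nonempty. Then push $t$ if $a(t)=1$. If entry $s$ is popped in slot $u$, call $(s,u)$ a *match*.

Let $m(\tau,t)$ count the matches with $\tau\le s<u<t$. Entries that are at least $\tau$ lie above all others, so
$$m(\tau,t+1)=\min\Big\{m(\tau,t)+b(t),\ \sum_{s=\tau}^{t-1}a(s)\Big\}.\tag{2}$$
Set $N_\tau(t)=\min\{K,\,M\,m(\tau,t)\}$.

**Lemma 1.** Under hop outages, every $(M,M)$-policy satisfies $D_\tau(t)\le N_\tau(t)$. For each path and each $t$, one clairvoyant $(M,M)$-policy attains equality for all $\tau$.

*Proof.* We have $R_\tau(t)\le M\sum_{s=\tau}^{t-1}a(s)$ and $D_\tau(t+1)\le\min\{D_\tau(t)+Mb(t),R_\tau(t)\}$. The bound follows from (2) by induction.

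For equality, divide the flows into $n$ groups, all but possibly the last of size $M$. List the matches with $u<t$ in decreasing order of $s$. For the $i$-th match, $i\le n$, sample group $i$ in slot $s$ and update it in slot $u$. ∎

Hence a policy is $M$-dominant exactly when $D_\tau(t)\ge N_\tau(t)$ always holds. By (1), the least clairvoyant sum AoI at time $t$ is
$$H^*(t)=\sum_{\tau=1}^t\big(K-N_\tau(t)\big).$$
On the path without outages, this equals $K+\sum_{j=0}^{t-2}(K-jM)^+$, which for large $t$ is the limit in [1, Theorem 3].

The greedy policy of [1] samples the flows with smallest $\eta_k$ and updates those with the largest *gap* $\eta_k-\zeta_k$.

**Proposition 1.** Consider independent errors with $K=2$, $S=U=1$ and $p,q\in(0,1)$. For any integer $x>1/q$, the greedy policy does not minimize $V^\pi(2x+1)$, however it breaks ties.

*Proof.* Consider the following event of positive probability. The samples of slots $1,\dots,x-2$ fail. The samples of slots $x-1$ and $x$ succeed, as does the update of slot $x$. All transmissions in slots $x+1,\dots,2x-2$ fail.

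After naming the flows suitably, at the start of slot $t=2x-1$ we have
$$(\eta_1,\eta_2)=(x-1,x),\qquad(\zeta_1,\zeta_2)=(x-1,0).$$
Greedy now updates flow 2 and samples flow 1. Modify it to sample flow 2 in this state. Within the horizon, this affects the destination ages only at time $t+2=2x+1$, and only if the sample succeeds.

In that case, the largest gap in slot $t+1$ is $x$ under greedy. Under the modified policy it is $2x-1$ with probability $q$ and $x-1$ otherwise, so its mean is $x-1+qx$. The conditional expected sum AoI at time $t+2$ therefore falls by $(1-p)(1-q)(qx-1)>0$.

The modification can be made a function of the current ages, as [1] requires. The state has $h_2=t$, so it cannot occur earlier. Later sampling decisions have no effect within the horizon. ∎

### B. Extra updating capacity

> **Algorithm 1: Two-ended policy with parameters $S,U,Q$.** In each slot:
> 1. Sample the $S$ flows with smallest $\eta_k$.
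> 2. Update the $Q$ flows with smallest $\zeta_k$.
> 3. Among the flows with $\eta_k>\zeta_k$, also update the $U$ with largest $\eta_k$.

This is a causal $(S,U+Q)$-policy. It does not use $p$ or $q$.

**Theorem 1 (Sufficient updating capacity).**

(a) Under hop outages with $Q=U$, the sorted AoI vector of Algorithm 1 is always at most that of every clairvoyant $(S,U)$-policy. In particular, an $M$-dominant $(M,2M)$-policy exists.

(b) Under independent errors with $Q=U+S-1$, Algorithm 1 has $\mathbb E\sum_kf(h_k(t))$ at most that of every causal $(S,U)$-policy, for every $t$ and every non-decreasing $f$.

*Proof.* Fix $\tau$ and a slot $t\ge\tau$, and write $R,D$ for $R_\tau(t),D_\tau(t)$. Call a sample *useful* if $\eta_k<\tau$, and an update *useful* if $\zeta_k<\tau\le\eta_k$. Exactly the successful useful transmissions increase $R$ and $D$.

An $(S,U)$-policy attempts at most $\min\{S,K-R\}$ useful samples and at most $\min\{U,R-D\}$ useful updates. We show that Algorithm 1 attempts at least these numbers, in terms of its own $R$ and $D$. For samples this is immediate. For updates there are two cases.

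Suppose that $K-R\le Q-U$. The $K-D$ flows with $\zeta_k<\tau$ come first in Step 2, and all but $K-R$ of them give useful updates. So Step 2 attempts at least
$$\min\{Q,K-D\}-(K-R)\ge\min\{U,R-D\}$$
useful updates.

Suppose instead that $K-R>Q-U$. Then no flow has been sampled successfully twice since slot $\tau$. In (a), a slot containing a second success would have made $R=K$. In (b), $K-R\ge S$, so every sample attempted since $\tau$ was useful. Consequently, among the flows with $\eta_k>\zeta_k$, the useful ones are exactly those with $\eta_k\ge\tau$. These come first in Step 3.

Now couple Algorithm 1 with a competitor. In each slot, give the $i$-th useful samples of the two policies the same outcome, and likewise the $i$-th useful updates. In (a) this holds automatically. In (b) it preserves the law of each policy, because the decisions precede the outcomes.

For any bits $\xi_i$ and any $c$, the map
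$$(z,r)\mapsto z+\sum_{i\le\min\{c,\,r-z\}}\xi_i$$
is non-decreasing in both arguments on integers $z\le r$. Apply it with $(z,r,c)=(R,K,S)$ and with $(z,r,c)=(D,R,U)$. By induction from $t=\tau$, both counts of Algorithm 1 are at least those of the competitor. This proves (a). It also orders $\mathbb E D_\tau(t)$ for each $\tau$, so (b) follows from (1). ∎

For the lower bounds, we describe paths by words. The letter $\mathsf A$ means $(a,b)=(1,0)$, and $\mathsf B$ means $(a,b)=(0,1)$. Given times $0=t_0<t_1<\cdots$, the $i$-th letter occupies slot $t_i$. Both hops are down in all other slots. At any time $t$ after the last letter, (1) gives
$$\sum_kh_k(t)-H^*(t)=\sum_i(t_i-t_{i-1})\,\delta_i,\qquad\delta_i=N_{t_i}(t)-D_{t_i}(t).\tag{3}$$

**Theorem 2 (The factor two is necessary).** Let $M$ divide $K$, and let $U<2M$. For every causal $(M,U)$-policy, there are a path and a time $t$ at which $\sum_kh_k(t)>H^*(t)$ with positive probability.

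*Proof.* Here $n=K/M\ge2$. Consider the words
$$w_1=(\mathsf{AB})^{n-1}\mathsf{AB},\qquad w_2=(\mathsf{AB})^{n-1}\mathsf{AAB},\qquad w_3=(\mathsf{AB})^{n-1}\mathsf{AABB}.$$
Put $\Gamma=K(2n+3)$. Let $t_i-t_{i-1}$ equal $\Gamma^2$ for $i\in\{1,2n\}$, $\Gamma$ for $i=3$, and $1$ otherwise. Fix the policy's random seed, and suppose that (3) is at most zero on all three words.

On each word, $\delta_1\ge0$ because $N_{t_1}=K$. Also $\delta_{2n}\ge0$, because at most $M$ flows are sampled per slot. Since $|\delta_i|\le K$ for all $i$, the choice of $\Gamma$ forces $\delta_1=\delta_{2n}=0$ on each word. On $w_3$ we have $N_{t_3}=K$, and the same reasoning then forces $\delta_3=0$.

Let $P_i$ be the set sampled at the $i$-th $\mathsf A$. By causality, it is the same in all the words that contain that letter. From $w_1$, the sets $P_1,\dots,P_n$ partition the flows. From $w_3$, so do $P_2,\dots,P_{n+1}$. Thus $P_n$ and $P_{n+1}$ are disjoint sets of size $M$.

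On $w_2$, the final $\mathsf B$ must update all of $P_n$ because $\delta_1=0$. It must also update all of $P_{n+1}$ because $\delta_{2n}=0$. This contradicts $U<2M$. Hence every seed fails on one of the three words. ∎

**Corollary 1.** Under independent errors with $K\ge2$, $S=U=1$ and $p,q\in(0,1)$, no causal policy minimizes $\mathbb E\sum_kf(h_k(t))$ for all $t$ and all non-decreasing $f$.

*Proof.* Take $M=1$ and fix $\tau$. The causal policy that makes useful transmissions whenever possible has $D_\tau(t)=N_\tau(t)$, by (2). Taking $f(h)=\mathbf 1\{h>t-\tau\}$ and using Lemma 1, a simultaneous minimizer has $D_\tau(t)=N_\tau(t)$ almost surely for all $\tau,t$. Every finite path has positive probability, so this contradicts Theorem 2. ∎

Thus no replacement for the greedy rule is optimal for all penalties at the original capacities.

### C. A lower bound on the sampling capacity

From now on, $M\le U\le2M$. Put $W=nU-K\ge0$. This is the number of updates that can be wasted if all flows must be refreshed within $n$ updating slots.

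Fix an integer $r_0\ge n$. Let $\mathcal F$ consist of the words
$$w_{r,j}=(\mathsf{AB})^{n-1}\,\mathsf A^r\,\mathsf B^j\,(\mathsf{AB})^{n-j},\qquad1\le j\le n,\quad j\le r\le r_0,$$
together with all their prefixes. All words use the same times $t_i$. Call a deterministic policy *covering* if, after each word of $\mathcal F$ and for every $\tau$, $N_\tau=K$ implies $D_\tau=K$.

**Lemma 2.** Suppose that a causal $(S,U)$-policy is covering, and put $\bar S=Sr_0/(r_0-n+1)$. Then $\bar S\ge M(\Lambda-6)$. If $U=M$ and $M$ divides $K$, then also $\bar S\ge M\sum_{j=1}^n1/j$.

*Proof.* Call the four parts of $w_{r,j}$ the *head*, *run*, *burst* and *tail*. Let $O_j$ be the set of flows updated at none of the last $n-j$ letters $\mathsf B$ of the head. By causality, $O_j$ does not depend on what follows the head. Its size is at least $K-(n-j)U=jU-W$.

There are $n$ matches from the $j$-th $\mathsf A$ of the word to the end of the burst. Since the policy is covering, the burst updates every flow in $O_j$.

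There are also $n$ matches from the $j$-th last $\mathsf A$ of the run to the end of the tail. The tail updates at most $(n-j)U$ flows. So the burst updates at least $jU-W$ flows that were sampled in the last $j$ letters of the run. It updates at most $jU$ flows in all. Therefore all but at most $W$ flows of $O_j$ are sampled in those $j$ letters.

By causality, varying $r$ gives this conclusion for every window of $j$ consecutive letters of the run $\mathsf A^{r_0}$. Let $\phi_k$ be the number of samples of flow $k$ in that run, divided by $r_0-n+1$. Then $\sum_k\phi_k\le\bar S$, and flow $k$ is sampled in at most a fraction $j\phi_k$ of the windows. Averaging over the windows yields
$$\sum_{k\in O_j}(1-j\phi_k)^+\le W,\qquad1\le j\le n.\tag{4}$$
If $U=M$ and $M$ divides $K$, then $W=0$. For each $j$, at least $jM$ flows then have $\phi_k\ge1/j$, which proves the second claim.

In general, put $v=1+W/U$. For real $x\in[9v,n]$, take $j=\lfloor x-\sqrt{vx}\rfloor\ge1$. A flow of $O_j$ with $\phi_k<1/x$ contributes at least $\sqrt{v/x}$ to (4), so there are at most $U\sqrt{vx}$ such flows. Also $|O_j|\ge U(x-\sqrt{vx}-v)$. Hence
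$$|\{k:\phi_k\ge1/x\}|\ge U(x-3\sqrt{vx}).$$
Integrating over $[9v,n]$ gives
$$\bar S\ge\sum_k\phi_k=\int_0^\infty|\{k:\phi_k\ge1/x\}|\,\frac{dx}{x^2}\ge U\Big(\ln\frac n{9v}-2\Big).$$
This bound is trivially true when $n<9v$.

Finally, $W<n\varepsilon M+M$, so $v<n\varepsilon+2$ and $v/n\le3e^{-\Lambda}$. Since $\ln27+2<6$, we get $\bar S\ge U(\Lambda-6)$. The first claim follows because $U\ge M$ and $\bar S\ge0$. ∎

**Theorem 3 (Necessary sampling capacity).** Let $M\le U\le2M$. Suppose that $S<M(\Lambda-6)$, or that $U=M$ divides $K$ and $S<M\sum_{j=1}^n1/j$. For every $\rho$, there are a time $T$ and a finite set of paths such that every causal $(S,U)$-policy satisfies, on one of these paths,
$$\mathbb E\sum_kh_k(T)\ge\rho\,H^*(T).$$

*Proof.* Choose $r_0$ so large that Lemma 2 excludes covering policies. Let $L$ be the greatest length of a word in $\mathcal F$. For an integer $\Gamma\ge2$, set
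$$T=\Gamma^L,\qquad t_i=T-\Gamma^{L-i}\quad(0\le i\le L).$$

For each random seed, some word and some $i\ge1$ have $N_{t_i}(T)=K>D_{t_i}(T)$. On that word, $H^*(T)\le K\Gamma^{L-i}$. However, some destination of the policy has timestamp at most $t_{i-1}$, and hence age at least $\Gamma^{L-i+1}$. The ratio is therefore at least $\Gamma/K$.

One fixed word produces such a failure with probability at least $1/|\mathcal F|$. Take $\Gamma\ge\rho K|\mathcal F|$. ∎

The proofs of Theorems 2 and 3 remain valid if the relay sees $a(t)$ and $b(t)$ before deciding in slot $t$. They also exclude exact pathwise dominance of the time-averaged sum AoI over long horizons. If both hops stay down after the failure, the excess persists and eventually outweighs any earlier gain. The unbounded ratio is claimed only for instantaneous AoI.

### D. A policy that matches the lower bound

*Rank* the flows in increasing lexicographic order of $(\zeta_k,k)$, so that rank 1 is the stalest destination. Let $d=4^\kappa$ be the largest power of four not exceeding $\max\{1,\varepsilon K/(140M)\}$.

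The policy will sample a flow of rank $xU$ roughly once every $x$ pushes when $x>d$. Smaller ranks are sampled below this harmonic rate, and the spare updating capacity pays for the resulting delay. Define
$$x_0=d+2,\qquad X=x_0+K/M,\qquad\lambda(x)=6+\ln(X/x),\qquad\lambda_0=\lambda(x_0),$$
$$c(x)=\begin{cases}\dfrac1x\Big(1+\dfrac2x+\dfrac2{\lambda(x)}\Big),&x_0\le x\le X,\\[2mm] c(x_0)\sqrt{x_0/x},&0<x<x_0,\end{cases}\qquad\qquad\alpha=\lambda_0+2\ln\frac{\lambda_0}6+5.$$
The function $c$ is decreasing, since $(x\lambda(x))'=\lambda(x)-1>0$. Also $1\le x_0c(x_0)\le2$.

Put $I(x)=\int_0^xc$. Then $I(x_0)\le4$, and for $x_0\le x\le X$,
$$I(x)\le4+\ln\frac x{x_0}+\frac2{x_0}+2\ln\frac{\lambda_0}{\lambda(x)}\le\alpha-\lambda(x).\tag{5}$$

> **Algorithm 2: Stack policy.** The relay maintains the stack of Section IV-A and a credit for each flow, initially zero. In each slot:
>
> 1. *Update rule.* If the stack has top entry $\sigma$, update the $U$ flows of smallest rank among those with $\eta_k\ge\sigma$. If the stack is empty, update nothing.
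> 2. *Credit rule.* Using the ranks at the start of the slot, add $c(i/U)$ to the credit of the flow of rank $i$, capping credits at 1. Among the flows with credit 1, sample the $\lceil\alpha U\rceil$ of smallest rank and reset their credits to zero. If $a(t)=0$, undo this slot's credit changes afterwards.
> 3. *Pool rule.* To *serve pool $z$* is to sample the $U$ flows with smallest $\eta_k$ among those of rank at most $zU$, with ranks taken after the update step. Serve pools $1$ and $d$. Suppose that the next push is the $\nu$-th. If $\nu\equiv2^{i-1}\pmod{2^i}$ for some $1\le i\le\kappa$, also serve pool $d/4^i$.

At most one $i$ qualifies in Step 3. The relay does not know $b(t)$, so it carries out Step 3 for both possible rankings and samples the union. The policy is therefore causal, and it samples at most
$$\lceil\alpha U\rceil+6U\le(\alpha+7)U\tag{6}$$
flows per slot. In the analysis below, "sampled" means sampled successfully.

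The *span* of a match $(s,u)$ runs from just after the update step of slot $s$ to just after the update step of slot $u$. It contains equally many pushes and pops, and we call this number its *length*. Every entry popped in the span is at least $s$. Any two spans are nested or disjoint.

**Lemma 3.** Let $0<y\le K/U$. Suppose that flow $k$ has rank at most $yU$ at the start of a span of length $\ell$. Then $k$ is sampled in the span if either

(i) $\ell\ge\max\{y,d+1\}$, or

(ii) $1\le y\le d+1$ and $\ell\ge3\sqrt{yd}$.

*Proof.* Let the match be $(s,u)$, and suppose that $k$ is not sampled. Then $\eta_k<s$ throughout the span, so $k$ is not updated in it.

Let $J$ consist of $k$, the flows ahead of $k$ at the start of the span, and the flows updated in slot $s$. Timestamps never decrease. Hence, at every push of the span, all flows ahead of $k$ in the ranking used by the credit rule belong to $J$.

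Take any $x\in[y+1,X]$, so that $|J|\le xU$. At each push, the increment offered to $k$ is at least $c(x)$. The total credit of $J$ grows by at most
$$\sum_{i\le|J|}c(i/U)\le UI(x).$$

Let $\mu$ be the number of pushes of the span at which $k$ has credit 1 when the credit rule makes its selection. These pushes are consecutive, and $\mu>\ell-1/c(x)$. At each of them, at least $\alpha U$ flows of $J$ lose one unit of credit. Thus $\alpha U\mu\le xU+\mu UI(x)$, which gives
$$\ell<\frac1{c(x)}+\frac x{\alpha-I(x)}.\tag{7}$$

For (i), take $x=\max\{y,d+1\}+1\in[x_0,X]$, and put $\gamma=1/x+1/\lambda(x)\le1/2$. Then
$$\frac1{c(x)}=\frac x{1+2\gamma}\le x(1-\gamma)=x-1-\frac x{\lambda(x)}.$$
By (5) and (7), $\ell<x-1$, a contradiction.

For (ii), take $x=y+1\le x_0$. Here $1/c(x)\le\sqrt{xx_0}$ and $\alpha-I(x)\ge7$. So (7) gives
$$\ell<\tfrac87\sqrt{xx_0}\le\tfrac87\sqrt{6yd}<3\sqrt{yd},$$
again a contradiction. ∎

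Now fix $\tau$, and let $Y=\{k:\zeta_k<\tau\}$ be the set of *stale* flows. It is always an initial segment of the ranking, and it only shrinks.

**Lemma 4.** Suppose that pool $z$ is served at $\beta$ pushes of a span, and that $|Y|\ge zU$ at the end of the span. Then the span samples at least $U\min\{\beta,z\}$ distinct flows that were stale at its start.

*Proof.* The pool lies inside $Y$ throughout the span. Flows not yet sampled in the span have smaller $\eta_k$ than flows already sampled in it. Hence each service either samples $U$ new flows, or leaves all $zU$ current members of the pool sampled. ∎

The next lemma converts matches into progress on $Y$. Define the potential
$$\Phi(y)=\begin{cases}y,&d=1,\\ y+48\sqrt{d\min\{y,2d\}},&d>1.\end{cases}$$

**Lemma 5.** Put $y(t)=(K-D_\tau(t))/U$. If $y(t)>0$, then
$$m(\tau,t)\le\Phi(K/U)-\Phi(y(t)).$$

*Proof.* Consider the matches counted by $m(\tau,t)$. Call a match *full* if its pop removes $U$ flows from $Y$, and *short* otherwise. The pop of a full match lowers $\Phi(|Y|/U)$ by at least 1.

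We show that the potential falls by at least $\ell$ over the span of a short match of length $\ell$. This suffices, because the maximal short spans are disjoint and every counted pop outside them is full.

Fix a short match $(s,u)$. Let $y$ and $y'>0$ be the values of $|Y|/U$ at the start and end of its span. The update rule takes stale flows first, so the final pop removes every stale flow with $\eta_k\ge s$. Consequently, **every initially stale flow that is sampled in the span has left $Y$ by its end.** Together with $y'>0$, this gives three facts.

- Pool 1 is served at the first push, so $y-y'\ge1$.
- If $\ell\ge d+1$, Lemma 3(i) applies to all ranks up to $\min\{y,\ell\}U$, so $y-y'\ge\ell$.
- If $\ell\le d$ and $y'\ge d$, Lemma 4 with $z=d$ gives $y-y'\ge\ell$.

Whenever $y-y'\ge\ell$ we are done, and this covers all cases with $d=1$. It remains to treat $d>1$, $\ell\le d$, $y'<d$ and $y-y'<\ell$. In this case $1<y<2d$.

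We have $\ell\le3\sqrt{yd}$. For $y\ge d$, this follows from $\ell\le d$. For $y<d$, it follows from Lemma 3(ii), since otherwise $Y$ would be emptied. With $\theta=\sqrt{y/d}$, the inequality reads $\ell\theta\le3y$. We claim that
$$y-y'\ge\ell\theta/24.\tag{8}$$

If $y'<y/2$, then $y-y'>y/2\ge\ell\theta/6$. Otherwise $y'\ge y-y'\ge1$, so some $i\in\{1,\dots,\kappa\}$ has $z=d/4^i\le y'<4z$. Then $z>y/8$ and $2^{-i}=\sqrt{z/d}>\theta/3$. Pool $z$ is served at least once in every $2^i$ consecutive pushes. By Lemma 4 and the first fact,
$$y-y'\ge\max\Big\{1,\ \min\Big\{\Big\lfloor\frac{\ell\theta}3\Big\rfloor,\frac y8\Big\}\Big\}\ge\min\Big\{\frac{\ell\theta}6,\frac y8\Big\}\ge\frac{\ell\theta}{24}.$$
This proves (8). Finally,
$$\Phi(y)-\Phi(y')\ge48\sqrt d\,\big(\sqrt y-\sqrt{y'}\big)\ge\frac{24(y-y')}\theta\ge\ell.\qquad∎$$

**Theorem 4 (Sampling–updating tradeoff).** Under hop outages, for all $1\le M<K$ and $M\le U\le2M$, Algorithm 2 is $M$-dominant, and
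$$M(\Lambda-6)\ \le\ S^*\ \le\ M\big(\Lambda+2\ln(1+\Lambda)+56\big).$$

*Proof.* The lower bound follows from Theorem 3.

To prove dominance, write $D=D_\tau(t)$ and $m=m(\tau,t)$, and suppose that $D<\min\{K,Mm\}$. Then $y(t)>0$. If $d=1$ or $y(t)\ge2d$, Lemma 5 gives $D\ge Um$, a contradiction.

Otherwise $d>1$ and $K<D+2dU$. Since $48\sqrt2<68$, Lemma 5 gives $Um\le D+68dU$. Using $D<Mm$ in both inequalities, we obtain
$$\varepsilon Mm<68dU,\qquad K<Mm+2dU.$$
Hence $\varepsilon K<70dU\le140dM$. This contradicts the choice of $d>1$, so the policy is $M$-dominant.

It remains to bound (6). Since $d\ge\max\{1,\varepsilon K/(560M)\}$, we have $X/x_0\le561e^\Lambda$, and so $\lambda_0\le\Lambda+13$. Therefore
$$\alpha+7\le\Lambda+2\ln(1+\Lambda)+27.$$
Now multiply by $U/M=1+\varepsilon$. Because $\varepsilon\le1$ and $\varepsilon\Lambda\le1/e$, this adds at most $3/e+27<29$. ∎

The constants in Theorem 4 are absolute and have not been optimized. In particular, $S^*/(M\Lambda)\to1$ whenever $\Lambda\to\infty$, however $K$, $M$ and $U$ vary.

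## V. Numerical Results

The values in this section are computed directly, without simulation.

First take $K=2$, $M=1$ and the word $\mathsf{ABAAB}$ in slots 1 to 5. At the last slot, the stalest destination and the freshest relay sample belong to different flows under greedy sampling. The greedy policy can serve only one of them. Table I gives the resulting ages.

**Table I. Destination ages at time 6.**

| Policy | $(S,U)$ | Sorted ages | Sum |
|---|---|---|---|
| Greedy, depending on a tie | $(1,1)$ | $(2,6)$ or $(3,5)$ | 8 |
| Clairvoyant optimum | $(1,1)$ | $(2,5)$ | 7 |
| Algorithm 1 | $(1,2)$ | $(2,3)$ | 5 |

Table II evaluates the harmonic bound of Theorem 3 for $M=1$ and compares it with Theorem 1. The difference between the two kinds of capacity is already visible in small networks.

**Table II. Sampling capacity for 1-dominance.**

| $K$ | 2 | 4 | 11 | 31 | 83 |
|---|---|---|---|---|---|
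| Lower bound on $S^*$ when $U=1$ | 2 | 3 | 4 | 5 | 6 |
| $S^*$ when $U=2$ | 1 | 1 | 1 | 1 | 1 |

## VI. Conclusion

The error-free optimality theorem of [1] does not extend to unreliable links at the same capacities. Under arbitrary hop outages, extra capacity restores its sample-path form. Twice the updating capacity is always enough. With an updating speedup of $1+\varepsilon$, the required sampling speedup is asymptotically $\ln\min\{K/M,1/\varepsilon\}$, with leading constant one. Below our lower bound, no finite worst-case ratio of instantaneous sum AoI is possible. It remains open whether the term $2\ln(1+\Lambda)$ can be removed, and how the tradeoff changes with several relays in series.
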